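# Log-Ratio Group Lasso for Multiple Compositional Data

Claude

*Autonomous unpublished manuscript*

For a single composition, the zero-sum lasso coincides with the lasso on all pairwise log-ratios. This paper asks whether the compositional group lasso is likewise a log-ratio method when there are several compositions. It is not. The two penalties are proportional up to a factor $\sqrt2$, but the log-ratio version can also determine which taxa belong together. In a Gaussian model it selects disjoint pairs of taxa at the information-theoretic threshold, constant included. The compositional group lasso misses that threshold by a factor that can grow as a power of the number of compositions.

## 1 Rationale for log-ratio penalties with multiple compositions

Suppose that $r$ compositions, such as body sites or time points, are recorded on the same $M$ taxa for each of $n$ subjects. Let $Z_j\in\mathbb R^{n\times r}$ hold the log-proportions of taxon $j$. We consider the model of Lee and Jung (n.d.) with one group per taxon:

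$$y=\sum_{j=1}^M Z_j\beta_j^*+\epsilon,\qquad \beta^*\in H=\Big\{\beta\in(\mathbb R^r)^M:\sum_j\beta_j=0\Big\},\qquad \epsilon\sim N(0,\sigma^2I_n).\tag{1}$$

The constraint makes the regression function a combination of log-ratios. For a pair $e=(j,j')$ with $j<j'$, the matrix $D_e=Z_j-Z_{j'}$ holds the log-ratio of the two taxa in all $r$ compositions. Write $Z\beta=\sum_jZ_j\beta_j$ and $D\theta=\sum_eD_e\theta_e$, and let $\|\cdot\|_{2,1}$ be the sum of the Euclidean norms of the groups. We compare three estimators.

- Penalizing taxa, which gives the compositional group lasso (CGL) (Lee and Jung, n.d., Sun et al., 2020; Lin et al., 2014, for $r=1$):
$$\min_{\beta\in H}\ \frac1{2n}\|y-Z\beta\|^2+\lambda\|\beta\|_{2,1}.\tag{2}$$

- Penalizing log-ratios shared by the compositions, which we call the log-ratio group lasso (LRGL) (Bates and Tibshirani, 2019, for $r=1$):
$$\min_\theta\ \frac1{2n}\|y-D\theta\|^2+\lambda\|\theta\|_{2,1}.\tag{3}$$

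- The scaled LRGL, modeled on Bunea et al. (2014) and Mitra and Zhang (2016):
$$\min_\theta\ \|y-D\theta\|+\tau\|\theta\|_{2,1}.\tag{4}$$
A solution $\hat\theta$ with nonzero residual also solves (3), with $\lambda=\tau\|y-D\hat\theta\|/n$.

For $r=1$, Bates and Tibshirani (2019) proved that (2) and (3) are equivalent. They also observed that (3) cannot resolve two disjoint log-ratios, and added a nonconvex pruning step. Calle et al. (2023) use all pairs with longitudinal data, after reducing each trajectory to a scalar. To our knowledge, (3) has not been analyzed for $r\ge2$.

The guarantees for (2) in Sun et al. (2020) and Lee and Jung (n.d.) rest on error bounds of the type of Lounici et al. (2011), whose squared noise level per group has order $\sigma^2(r+\log M)/n$. The finer scale $\sqrt{r\log M}+\log M$ is known for group selection in unconstrained Gaussian sequence models (Kolar et al., 2011, Butucea et al., 2023). We show that in compositional regression (4) reaches this scale with the best possible constant, and that (2) in general does not reach it.

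### 1.1 Non-equivalence of (2) and (3)

Define $B\theta\in H$ by $(B\theta)_j=\sum_{j'>j}\theta_{(j,j')}-\sum_{j'<j}\theta_{(j',j)}$, so that $D\theta=ZB\theta$. Then (3) is penalized least squares on $H$ with the atomic norm (Chandrasekaran et al., 2012)

$$\Omega(\beta)=\min\{\|\theta\|_{2,1}:B\theta=\beta\}.\tag{5}$$

For points $\rho=(\rho_1,\dots,\rho_M)$ in $\mathbb R^r$, let $\operatorname{diam}\rho$ be their diameter and $\operatorname{rad}\rho$ the radius of their smallest enclosing ball. Put $J_d=\sqrt{d/(2d+2)}$.

**Theorem 1.** *For $\beta\in H$,*
$$\Omega(\beta)=\max_{\operatorname{diam}\rho\le1}\langle\rho,\beta\rangle,\qquad \|\beta\|_{2,1}=\max_{\operatorname{rad}\rho\le1}\langle\rho,\beta\rangle.\tag{6}$$
*With $d=\min(r,M-1)$, we have $\frac12\|\beta\|_{2,1}\le\Omega(\beta)\le J_d\|\beta\|_{2,1}$, and both constants are attained. Hence the penalties are proportional if and only if $d=1$.*

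## 2 Theoretical Results

### 2.1 Identification of subcompositions under the RE condition

Let $T=\{j:\beta_j^*\ne0\}$ with $|T|\le s$, and let $\widetilde Z_j=Z_j-M^{-1}\sum_lZ_l$. We use the restricted eigenvalue condition RE($s$) of Lee and Jung (n.d.). It requires $\|\widetilde Zh\|\ge\kappa\sqrt n\|h_S\|$ whenever $h\in H$, $|S|\le s$ and $\|h_{S^c}\|_{2,1}\le3\|h_S\|_{2,1}$.

Suppose that $T$ is partitioned into blocks $S_1,\dots,S_k$, each of size at most $b$, with $\sum_{j\in S_i}\beta_j^*=0$. This is the subcompositional structure of Shi et al. (2016), except that the blocks are now unknown. A pair is *external* if it is not contained in a block.

Let $V_i$ be the span of $\{\beta_j^*:j\in S_i\}$. The *coherence* $\mu$ is the largest inner product between unit vectors of $V_i$ and $V_{i'}$ with $i\ne i'$, and $\mu=0$ if $k=1$.

**Theorem 2.** *Assume RE($s$) and $\lambda\ge24\max_j\|\widetilde Z_j^T\epsilon\|/n$, with $\lambda>0$. Let $\hat\theta$ be any solution of (3), and let $\hat\beta=B\hat\theta$.*

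*(a) We have $\|\hat\beta-\beta^*\|_{2,1}\le3\lambda s/\kappa^2$.*

*(b) Suppose $\mu<1/(b-1)$. Put $\gamma=1-\sqrt{(1+\mu)(b-1)/b}$ and $\omega=\lambda s/(\gamma\kappa^2)$. Then*
$$\sum_{e\text{ external}}\|\hat\theta_e\|\le\omega.$$
*Suppose also that $\|\sum_{j\in F}\beta_j^*\|>(4+b^2/4)\omega$ for every nonempty proper subset $F$ of a block. Then the blocks are exactly the nontrivial connected components of the graph $\{e:\|\hat\theta_e\|>\omega\}$.*

*(c) The constant $1/(b-1)$ is sharp. Let $b\ge3$, $r\ge2(b-1)$, $M\ge 2b$ and $1/(b-1)<\mu\le1$. There is a $\beta^*$ with two blocks of size $b$ and coherence $\mu$ for which the sum in (b) stays bounded away from zero as $\hat\beta\to\beta^*$.*

The condition on $\lambda$ holds with probability at least $1-2M^{1-q}$ when $\lambda$ is twelve times the value in (S9) of Lee and Jung (n.d.); see the proof of their Lemma S3.

For pairs ($b=2$), the coherence condition says only that no two pairs have parallel coefficient vectors. With two or more pairs, this is impossible when $r=1$ and generic when $r\ge2$.

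### 2.2 Sharp threshold for selection

The remaining results concern a logistic-normal design with $k$ active log-ratios.

- (G1) The log absolute abundances $X_1,\dots,X_M\in\mathbb R^{n\times r}$ have independent $N(0,1)$ entries. The $Z_j$ are obtained by closure, so $D_{(j,j')}=X_j-X_{j'}$.
- (G2) For a set $E^*=\{e_1,\dots,e_k\}$ of disjoint pairs, $y=\sum_{i=1}^ka_iD_{e_i}u_i+\epsilon$. The $a_i>0$ are deterministic and the $u_i$ are uniform unit vectors in $\mathbb R^r$. The variables $u_1,\dots,u_k,X,\epsilon$ are independent.

Thus $T$ consists of $2k$ taxa. Put $L=\log M$ and $A=n\min_ia_i^2/\sigma^2$. Let $\Delta$ be the inverse of the function
$$\mathcal I(x)=\tfrac12\{x-r\log(1+x/r)\},\qquad x\ge0.$$
All parameters may vary with $M$, subject to
$$M\to\infty,\qquad 2\le r\le M,\qquad k(r+L)=o(n),\qquad \log(2k)=o\big(r\log(1+L/r)\big).\tag{7}$$
The third condition is the usual one for consistency of the group lasso. The fourth always holds for bounded $k$, and it allows any $k=M^{o(1)}$ when $r\ge L$.

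**Theorem 3.** *Assume (G1), (G2) and (7), and fix $\eta\in(0,1)$.*

*(a) Let $\delta=(1+\eta)\Delta(2L)$ and $\tau^2=2(r+\delta)$. If $A\ge(1+2\eta)\Delta(2L)/2$, then with probability tending to one, (4) has a unique solution and its support is $E^*$.*

*(b) Let the $a_i$ be equal and let the disjoint pairs be chosen uniformly at random. If $A\le(1-\eta)\Delta(2L)/2$, then $\mathbb P(\hat T=T)\to0$ for every estimator $\hat T$.*

The tuning in (a) uses none of $k$, $a_i$ or $\sigma$. By (b), the LRGL finds the pairs as soon as any method, including a debiased test, can find the taxa.

**Theorem 4.** *Assume (G1), (G2) and (7), with equal $a_i$, and fix $\eta\in(0,1)$. If*
$$A\le(1-\eta)\{\Delta(L)+r/k\},$$
*then with probability tending to one there is no $\lambda>0$ at which (2) has a solution with support $T$. If $A\le(1-\eta)\Delta(L)$, the same is true of the unconstrained group lasso applied to the unobserved $X_j$.*

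The leading terms of these thresholds for $A$ are as follows.

| Regime | LRGL, and the optimum | Lower bound for CGL |
|---|---|---|
| $r=o(L)$ | $2L$ | $2L$ |
| $r\sim L$ | $\approx2.97L$ | $\approx(3.5+1/k)L$ |
| $L=o(r)$ | $\sqrt{2rL}$ | $2\sqrt{rL}+r/k$ |

In the last regime the ratio is $\sqrt2+k^{-1}\sqrt{r/(2L)}$. The term $r/k$ comes from the center of the ball in (6). The CGL fits this center to the scores of the $2k$ selected taxa. This lowers their squared distances by about $r/(2k)$ and raises those of the other taxa by the same amount. A diameter involves no center.

**Remark 1.** Theorem 4 holds for arbitrary fixed unit vectors $u_i$. If $\log(2k)=o(\min(r,L))$, Theorem 3(a) holds for all fixed $u_i$ with $\max_{i\ne i'}|\langle u_i,u_{i'}\rangle|\le(1-\eta)\delta/(r+\delta)$. We do not claim sharp thresholds for correlated designs or larger blocks.

### 2.3 Many pairs and few compositions

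For fixed $r$ and large $k$, some directions $u_i$ are nearly parallel, and separating them requires more samples.

**Theorem 5.** *Assume (G1) and (G2). Fix $r\ge2$, let $k\to\infty$ with $kL=o(n)$, and put $n^*=k^{1+8/(r-1)}$.*

*(a) Suppose $n/n^*\to\infty$ and $\min_ia_i\ge\sigma$. Take $\tau$ with $L+k^{8/(r-1)}=o(\tau^2)$ and $\tau^2=o(n/k)$. With probability tending to one, (4) has a unique solution and its support is $E^*$.*

*(b) Suppose $n/n^*\to0$. For all $a_i$ and all deterministic $\tau>0$, the probability that (4) has a solution with support $E^*$ tends to zero.*

The exponent of $k$ is $9$ for two compositions and $5$ for three, and it tends to $1$ as $r$ grows. Its divergence at $r=1$ corresponds to the non-uniqueness found by Bates and Tibshirani (2019).

## 3 Proofs and Technical Details

The letters $c,C$ denote positive constants that may change between lines. They may depend on fixed tolerances such as $\eta$, and in Section 3.5 on $r$. We write w.h.p. for "with probability tending to one." Three known facts are used.

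- A set of diameter at most one and affine dimension at most $d$ lies in a ball of radius $J_d$ centered in its affine hull (Jung, 1901).
- Let $g\sim N(0,\Sigma)$ with $\Sigma\preceq I_r$. Each of the events $\|g\|^2-\operatorname{tr}\Sigma>2\sqrt{rt}+2t$ and $\|g\|^2-\operatorname{tr}\Sigma<-2\sqrt{rt}$ has probability at most $e^{-t}$ (Laurent and Massart, 2000, Lemma 1).
- If $p=o(n)$, all singular values of an $n\times p$ standard Gaussian matrix lie in $[0.9\sqrt n,1.1\sqrt n]$ with probability at least $1-e^{-cn}$ for large $n$ (Vershynin, 2012, Corollary 5.35).

### 3.1 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* We have
$$\langle\rho,B\theta\rangle=\sum_{e=(j,j')}\langle\rho_j-\rho_{j'},\theta_e\rangle.\tag{8}$$
The first formula in (6) is therefore the convex dual of (5). The second holds because translating $\rho$ does not change $\langle\rho,\beta\rangle$ for $\beta\in H$. The inequalities follow from $\frac12\operatorname{diam}\rho\le\operatorname{rad}\rho\le J_d\operatorname{diam}\rho$.

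A single pair attains the lower constant. For the upper constant, let the nonzero $\beta_j$ be the $d+1$ vertices of a centered regular simplex with unit edges. Taking $\rho=\beta$ gives $\Omega(\beta)\ge(d+1)J_d^2=J_d\|\beta\|_{2,1}$. □

*Proof of Theorem 2.* (a) We adapt the cone argument of Lounici et al. (2011), with Jung's theorem in place of decomposability. Let $h=\hat\beta-\beta^*$. We have $\|\hat\theta\|_{2,1}=\Omega(\hat\beta)$, and the first-order condition at $\hat\beta$ gives
$$\frac1n\|\widetilde Zh\|^2+\lambda\{\Omega(\hat\beta)-\Omega(\beta^*)\}\le\frac1n\epsilon^T\widetilde Zh\le\frac\lambda{24}\|h\|_{2,1}.\tag{9}$$

Take $\rho$ attaining $\Omega(\beta^*)$ in (6). Since $J_d<1/\sqrt2<17/24$, we may translate it so that all $\|\rho_j\|\le17/24$. For $j\notin T$, replace $\rho_j$ by $(7/24)h_j/\|h_j\|$, or by zero if $h_j=0$. The diameter is still at most one, so
$$\Omega(\hat\beta)\ge\Omega(\beta^*)-\tfrac{17}{24}\|h_T\|_{2,1}+\tfrac7{24}\|h_{T^c}\|_{2,1}.$$
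Combining this with (9) yields
$$\frac1n\|\widetilde Zh\|^2\le\frac{3\lambda}4\|h_T\|_{2,1}-\frac\lambda4\|h_{T^c}\|_{2,1}.$$
Thus $h$ lies in the cone of RE($s$), and $\kappa^2\|h_T\|^2\le\frac34\lambda\sqrt s\|h_T\|$. It follows that $\|h_T\|_{2,1}\le\frac34\lambda s/\kappa^2$. Since $\|h\|_{2,1}\le4\|h_T\|_{2,1}$, this proves (a).

(b) Apply (6) to each block, using only its own taxa. Projecting the maximizing points onto $V_i$ preserves their value and does not increase their diameter. By Jung's theorem, a translation within $V_i$ then gives $\|\rho_j\|\le J_{b-1}$. Set $\rho_j=0$ outside $T$.

Now $\langle\rho,\beta^*\rangle$ is the least cost of a representation without external pairs, so it is at least $\Omega(\beta^*)$. Every external pair satisfies
$$\|\rho_j-\rho_{j'}\|^2\le2(1+\mu)J_{b-1}^2=(1-\gamma)^2.$$
By (8), (9) and part (a),
$$\gamma\sum_{e\text{ external}}\|\hat\theta_e\|\le\Omega(\hat\beta)-\langle\rho,\hat\beta\rangle\le\Omega(\hat\beta)-\Omega(\beta^*)+\|h_T\|_{2,1}\le\Big(\frac18+\frac34\Big)\frac{\lambda s}{\kappa^2}.$$
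This proves the bound, and shows that the thresholded graph has no external edge.

Suppose the graph has no edge between a nonempty proper subset $F$ of a block and the rest of that block. The vector $\sum_{j\in F}\hat\beta_j$ is a signed sum of the $\hat\theta_e$ over pairs leaving $F$. At most $b^2/4$ of these pairs lie inside the block, so its norm is at most $(1+b^2/4)\omega$. By (a), $\|\sum_{j\in F}\beta_j^*\|\le(4+b^2/4)\omega$, a contradiction.

(c) Let $p_1,\dots,p_b\in\mathbb R^{b-1}$ be a centered regular simplex with unit edges. Give the two blocks the coefficients
$$P_j=(p_j,0),\qquad Q_j=(-\mu p_j,\sqrt{1-\mu^2}\,p_j),$$
padded with zeros to length $r$. The coherence is $\mu$, and $\nu=\|P_j-Q_j\|$ satisfies $\nu^2=(1+\mu)(b-1)/b>1$. By (6) applied to each block, a representation without external pairs costs at least $2\sum_j\|p_j\|^2=b-1$.

Instead, put the coefficient $t(P_j-Q_j)$ on the pair joining the $j$th taxa of the two blocks, at total cost $b\nu t$. The remainders are $(1-t)P_j+tQ_j$ and $(1-t)Q_j+tP_j$. Each forms a centered regular simplex with edge length $1-(1+\mu)t+O(t^2)$. Such a simplex $(x_j)$ is represented by $\theta_{(j,j')}=(x_j-x_{j'})/b$, at a cost of $(b-1)/2$ times its edge length. The total cost is
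$$b-1-b\nu(\nu-1)t+O(t^2),$$
which is less than $b-1$ for small $t>0$. Hence every minimizer in (5) at $\beta^*$ uses an external pair. The claim follows by compactness and the continuity of $\Omega$. □

### 3.2 Lemmas for the Gaussian model

**Lemma 1.** *For $t>0$ the following hold.*

*(i) The function $\Delta$ is increasing and concave, and $\sqrt{rt}+t\le\Delta(t)\le2(\sqrt{rt}+t)$.*

*(ii) We have $c(1+t)^{-1}e^{-t}\le\mathbb P\{\chi_r^2\ge r+\Delta(t)\}\le e^{-t}$.*

*(iii) If $x\sim N(m,\Sigma)$ with $\Sigma\preceq I_r$, then with probability at least $1-4e^{-t}$,*
$$\big|\|x\|^2-\|m\|^2-\operatorname{tr}\Sigma\big|\le4\sqrt{(r+\|m\|^2)t}+2t.$$

*Proof.* The function $\mathcal I$ is convex and increasing, and $\mathcal I(x)\le\min\{x/2,x^2/(4r)\}$. Together with $\log(1+2w+2w^2)\le2w$ at $w=\sqrt{t/r}$, this gives (i).

Let $f$ be the $\chi_r^2$ density. Rescaling the integration variable gives
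$$\mathbb P(\chi_r^2\ge r+x)=e^{-\mathcal I(x)}\int_r^\infty e^{-x(w-r)/(2r)}f(w)\,dw.$$
The integral is at most one. By Stirling's formula, $f\ge c/\sqrt r$ on $[r,r+\sqrt r]$, so the integral is at least $c/(1+x/\sqrt r)$. With (i), this proves (ii).

For (iii), expand $\|m+g\|^2$. Apply the Laurent–Massart bounds to $\|g\|^2$ and the Gaussian tail bound to $\langle m,g\rangle$. □

The error in (iii) is $o(\Delta(L))$ whenever $\|m\|^2=O(r+L)$ and $t=o(L)$.

The next lemma is a primal–dual witness construction (Wainwright, 2009) in which the law of the witness is explicit. Write $D_i=D_{e_i}$, $e_i=(j_i,j_i')$ and $D_*=(D_1,\dots,D_k)$. For $n>kr$, almost surely $D_*$ has full column rank and $y$ lies outside its range. The restriction of (4) to $E^*$ is then strictly convex, and its unique solution $\check\theta$ has a nonzero residual. Let $\mathcal E$ be the event that $\check\theta_i\ne0$ for all $i$.

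**Lemma 2.** *Assume (G1), (G2) and $n>kr$, and let $\tau>0$ be deterministic. There are uniform unit vectors $\hat u_i$ and $N(0,I_r)$ vectors $\xi_i,z_l$ $(i\le k,\ l\notin T)$, all independent, with the following property. Put*
$$\rho_{j_i}=\frac{\xi_i}{\sqrt2}+\frac\tau2\hat u_i,\qquad\rho_{j_i'}=\frac{\xi_i}{\sqrt2}-\frac\tau2\hat u_i,\qquad\rho_l=z_l,\qquad R=\max_{(j,j')\notin E^*}\|\rho_j-\rho_{j'}\|.$$

*(i) On $\mathcal E\cap\{R<\tau\}$, problem (4) has a unique solution and its support is $E^*$.*

*(ii) If (4) has a solution with support $E^*$, then $R\le\tau$ and $k\tau^2\le\|D_*\|_{\rm op}^2$.*

*Proof.* Let $v$ be the normalized residual of $\check\theta$. Let $\hat u_i$ be the direction of $D_i^Tv$, or an independent uniform direction if $D_i^Tv=0$.

For orthogonal matrices $O_i$, the map $(D_i,u_i)\mapsto(D_iO_i^T,O_iu_i)$ preserves the joint law and leaves $y$ and $v$ unchanged. It sends $D_i^Tv$ to $O_iD_i^Tv$. Hence the $\hat u_i$ are independent and uniform.

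The matrices $(X_{j_i}+X_{j_i'})/\sqrt2$ and $X_l$, $l\notin T$, are independent standard Gaussian matrices, independent of $(D_*,u,\epsilon)$. Define $\xi_i$ and $z_l$ by applying their transposes to $v$.

On $\mathcal E$, the optimality conditions give $D_i^Tv=\tau\check\theta_i/\|\check\theta_i\|=\tau\hat u_i$. Therefore $\rho_j=X_j^Tv$ for every $j$. For any $\theta$,
$$\|y-D\theta\|+\tau\|\theta\|_{2,1}\ge\langle v,y\rangle+\sum_e(\tau-\|D_e^Tv\|)\|\theta_e\|,$$
and the objective at $\check\theta$ equals $\langle v,y\rangle$. If $R<\tau$, every minimizer is thus supported in $E^*$ and equals $\check\theta$. This proves (i).

Conversely, a solution with support $E^*$ must equal $\check\theta$, so $\mathcal E$ holds. Its optimality conditions give $R\le\tau$ and $\|D_*^Tv\|^2=k\tau^2$. □

**Lemma 3.** *Assume (G1), (G2) and $k(r+\tau^2)=o(n)$. Fix $\zeta\in(0,1)$ and put $m_0^2=(1-\zeta)2A/(1+2A/n)$. If*
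$$\tau^2/2<r-1-2\sqrt{rt}+(m_0-\sqrt{2t})_+^2,\tag{10}$$
*then $\mathbb P(\mathcal E^c)\le2ke^{-t}+o(1)$.*

*Proof.* Condition on $u_1,\dots,u_k$ and fix $i$. Let $v'$ be the normalized residual of (4) restricted to $E^*\setminus\{e_i\}$, and put $G=D_i/\sqrt2$. If $\check\theta_i=0$, then $v=v'$ and $\|G^Tv'\|^2\le\tau^2/2$.

Put $\sigma_i^2=\sigma^2+2a_i^2$, $\alpha=\sqrt2a_i/\sigma_i$ and $w=(\epsilon+a_iD_iu_i)/\sigma_i$. The vector $w$ is standard Gaussian and independent of $D_{-i}=(D_{i'})_{i'\ne i}$. The residual $v'$ is a function of $(D_{-i},w)$. Given these,
$$G^Tv'\sim N\big(\alpha\langle w,v'\rangle u_i,\ I_r-\alpha^2u_iu_i^T\big).\tag{11}$$

Let $\Pi$ be the projection onto the range of $D_{-i}$. Optimality gives $\|D_{-i}^Tv'\|\le\tau\sqrt k$. Hence $\|\Pi v'\|\le\tau\sqrt{k/n}=o(1)$, except with probability $e^{-cn}$. Since $(I-\Pi)v'$ is a positive multiple of $(I-\Pi)w$,
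$$\langle w,v'\rangle\ge\|(I-\Pi)w\|\sqrt{1-\|\Pi v'\|^2}-\|w\|\|\Pi v'\|\ge\sqrt{(1-\zeta)n},$$
again except with probability $e^{-cn}$.

As $n\alpha^2\ge2A/(1+2A/n)$, the mean in (11) then has length at least $m_0$. The component along $u_i$ is at least $m_0-\sqrt{2t}$, except with probability $e^{-t}$. The squared orthogonal component is $\chi^2_{r-1}$, and it is at least $r-1-2\sqrt{rt}$, except with probability $e^{-t}$. By (10), these two events exclude $\check\theta_i=0$. A union bound over the $k\le n$ pairs completes the proof. □

### 3.3 Proof of Theorem 3

*Proof of (a).* By (7), we can choose $t$ with
$$\log(2k)=o(t),\qquad t=o\big(r\log(1+L/r)\big).\tag{12}$$
Then $k^2e^{-t}\to0$ and $t=o(L)$. We also have $\tau^2=O(r+L)$, $\Delta(2L)=o(n)$ and $1+\sqrt{rt}+t=o(\delta)$. Thus (10) holds eventually for small $\zeta$, and $\mathcal E$ holds w.h.p. By Lemma 2, it remains to show that $R<\tau$ w.h.p. There are three kinds of pairs.

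*Two null taxa.* Convexity gives $\mathcal I(\delta)\ge2(1+\eta)L$. Hence
$$\mathbb P(\|z_l-z_{l'}\|\ge\tau)=\mathbb P(\chi_r^2\ge r+\delta)\le M^{-2-2\eta},$$
and a union bound applies.

*One active and one null taxon.* By Lemma 1(iii), w.h.p. every $j\in T$ satisfies
$$\|\rho_j\|^2\le r/2+\tau^2/4+o(\delta)=r+\delta/2+o(\delta).$$
Condition on such a $\rho_j$. For $x>0$,
$$\mathbb E\exp\Big\{\frac{x\|z_l-\rho_j\|^2}{2(1+x)}\Big\}=(1+x)^{r/2}e^{x\|\rho_j\|^2/2}.$$
Take $x=\delta/(2r+\delta)$. Then
$$\frac{x\tau^2}{1+x}=\delta,\qquad x\Big(r+\frac\delta2\Big)=\frac\delta2,\qquad1+x\le\sqrt{1+\delta/r},\qquad x\delta=O(L).$$
Markov's inequality gives
$$-2\log\mathbb P(\|z_l-\rho_j\|\ge\tau\mid\rho_j)\ge\frac\delta2-\frac r2\log(1+\delta/r)-o(L)=\mathcal I(\delta)-o(L).$$
The probability is therefore at most $M^{-1-\eta+o(1)}$. There are at most $2kM=M^{1+o(1)}$ such pairs.

*Active taxa from different pairs.* Put $\phi=\langle\hat u_i,\hat u_{i'}\rangle$. Given the directions, the difference of the two points has law $N(\tau(\pm\hat u_i\pm\hat u_{i'})/2,I_r)$. By Lemma 1(iii), w.h.p. all these differences have squared length at most
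$$r+(r+\delta)(1+|\phi|)+f,\qquad f=C\sqrt{(r+L)t}=o(\delta).$$
This is less than $\tau^2$ if $|\phi|<\phi_0:=(\delta-f)/(r+\delta)$.

The law of $\phi^2$ is $\mathrm{Beta}(\frac12,\frac{r-1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{r-1}2)$. This gives the first inequality in
$$\mathbb P(|\phi|\ge\phi_0)\le(1-\phi_0^2)^{(r-1)/2}\le\exp\{-cr\log(1+L/r)\}.\tag{13}$$
For the second inequality, consider two cases. If $r\ge L$, it follows from $\phi_0^2\ge cL/r$. If $r<L$, then $\phi_0\ge1/2$ eventually. Moreover, $t\le r\log(1+L/r)\le\sqrt{rL}$ gives
$$1-\phi_0=\frac{r+f}{r+\delta}\le C(r/L)^{1/4}.$$
These two bounds imply $-\log(1-\phi_0^2)\ge c\log(1+L/r)$.

By (7), the sum of (13) over all $i\ne i'$ tends to zero. □

*Proof for fixed directions (Remark 1).* Uniformity of the $\hat u_i$ was used only in (13). For fixed $u_i$, apply the rotation argument of Lemma 2 with matrices satisfying $O_iu_i=u_i$. It shows that the components of the $\hat u_i$ orthogonal to $u_i$ have independent directions, uniform in $u_i^\perp$.

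Choose $t$ in (12) with $t=o(\min(r,L))$. The beta tail bound in dimension $r-1$ then gives, w.h.p. for all $i\ne i'$,
$$|\phi|\le|\langle u_i,u_{i'}\rangle|+C\sqrt{t/r}.$$
We have $\sqrt{t/r}=o(\phi_0)$ and $\phi_0\sim\delta/(r+\delta)$, so the right-hand side is eventually less than $\phi_0$. □

*Proof of (b).* Reveal $X$ and $(e_i,u_i)_{i\ge2}$ to the estimator, and subtract these terms from $y$. It remains to estimate a pair $e$ from $y=a_1D_eu+\epsilon$. This pair is uniform over $N=\binom{M-2k+2}2\ge M^2/4$ candidates.

Let $P$ be the law of $(e,u,y,X)$. Put $G_e=D_e/\sqrt2$, $\sigma_1^2=\sigma^2+2a_1^2$ and $\alpha=\sqrt2a_1/\sigma_1$, so that $n\alpha^2\le2A$. Under $P$, the vector $y\sim N(0,\sigma_1^2I_n)$ is independent of $(e,u)$. Given $(e,u,y)$, the matrix $G_e$ has mean $\alpha yu^T/\sigma_1$ and independent Gaussian rows with covariance $I_r-\alpha^2uu^T$. The complementary orthonormal coordinates of $X$ are independent standard Gaussians.

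Let $P'$ be the law obtained by replacing this row covariance with $I_r$. Then
$$\mathrm{KL}(P\|P')=\frac n2\{-\alpha^2-\log(1-\alpha^2)\}\le\frac{4A^2}n=O\Big(\frac{L(r+L)}n\Big)=o(L).\tag{14}$$

Let $Q$ be the law in which the mean of $G_e$ is also replaced with zero. Under $Q$, the data are independent of $e$, so $Q(\hat e=e)\le1/N$. Put $x=G_e^Ty/\|y\|$ and $m=\alpha\|y\|/\sigma_1$. After integrating out $u$,
$$\frac{dP'}{dQ}=\mathbb E_u\exp(m\langle x,u\rangle-m^2/2).$$
As in Butucea et al. (2023), we use that this ratio is nondecreasing in $\|x\|$. For each $m$, it has mean one when $x\sim N(0,I_r)$. Put $q=r+(1-\eta/2)\Delta(2L)$, which is at most $r+\Delta((2-\eta)L)$ by concavity. On $\{\|x\|^2\le q\}$, Lemma 1(ii) gives
$$\frac{dP'}{dQ}\le\frac1{\mathbb P(\chi_r^2\ge q)}\le CLM^{2-\eta}.$$

Under $P'$, we have $m^2\le(1-3\eta/4)\Delta(2L)$ except with probability $e^{-cn}$, and $x$ is conditionally $N(mu,I_r)$. Lemma 1(iii), with $t$ a small multiple of $L$, yields $P'(\|x\|^2>q)\le e^{-cL}$. Consequently, for large $M$,
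$$P'(\hat e=e)\le e^{-cL}+CLM^{2-\eta}/N\le e^{-c'L}.$$
Finally, the data processing inequality gives
$$P(\hat e=e)\log\frac1{P'(\hat e=e)}\le\mathrm{KL}(P\|P')+\log2.$$
By (14), $P(\hat e=e)\to0$. □

### 3.4 Proof of Theorem 4

*Proof.* Condition on the $u_i$ throughout. Put $a=a_1$, $s=2k$, $K=r+L$ and $\Gamma=\Delta(L)+r/k=O(K)$. Let $\bar X=s^{-1}\sum_{j\in T}X_j$ and $U_j=X_j-\bar X$, so that $Z\beta=U\beta$ on $H$. Let $\mathcal F$ be generated by $\epsilon$ and $(U_j)_{j\in T}$. Then $y$ is $\mathcal F$-measurable, while $\bar X$ and $(X_l)_{l\notin T}$ are independent of $\mathcal F$ and of each other.

Let $\check\beta_\lambda$ solve (2) on $H_T=\{\beta\in H:\beta_{T^c}=0\}$. It is almost surely unique, and it is $\mathcal F$-measurable. Let $v_\lambda$ be its normalized residual and put $\tau_\lambda=n\lambda/\|y-U\check\beta_\lambda\|$. Let $\Lambda$ be the set of $\lambda>0$ for which its support is all of $T$.

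For $\lambda\in\Lambda$, the optimality conditions determine a unique multiplier $\psi_\lambda\in\mathbb R^r$ with
$$U_j^Tv_\lambda-\psi_\lambda=\tau_\lambda\check\beta_{\lambda,j}/\|\check\beta_{\lambda,j}\|,\qquad j\in T.\tag{15}$$
If (2) has a solution with support $T$, then $\lambda\in\Lambda$ and
$$\max_{l\notin T}\|U_l^Tv_\lambda-\psi_\lambda\|\le\tau_\lambda.\tag{16}$$
We show that w.h.p. (16) fails on all of $\Lambda$.

*Step 1: An upper bound on the radius.* By (15), $\check\beta_\lambda$ also minimizes $\|y-U\beta\|+\tau_\lambda\|\beta\|_{2,1}$ on $H_T$. Put $v_0=y/\|y\|$. Comparison with $\beta=0$ gives
$$\tau_\lambda\|\check\beta_\lambda\|_{2,1}\le\|y\|-\|y-U\check\beta_\lambda\|\le\langle v_0,U\check\beta_\lambda\rangle.$$
Hence $\tau_\lambda\le\max_{j\in T}\|U_j^Tv_0\|$.

Given $y$, the vector $U_j^Tv_0$ is Gaussian with mean $\|y\|\beta_j^*/(\sigma^2+sa^2)$ and covariance at most $(1-1/s)I_r$. The squared length of the mean is w.h.p. at most $(1+o(1))A$. Lemma 1(iii), with $t$ from (12), shows that w.h.p.
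$$\tau_\lambda^2\le r-r/s+A+o(\Gamma)\qquad\text{for all }\lambda\in\Lambda.\tag{17}$$

*Step 2: Discretization of the path.* Since $sa^2=sA\sigma^2/n=o(\sigma^2)$, the following hold w.h.p.:

- $\|y\|\le2\sigma\sqrt n$ and $\operatorname{dist}(y,UH_T)\ge\sigma\sqrt n/2$;
- $\|U\beta\|\ge0.9\sqrt n\|\beta\|$ for all $\beta\in H_T$;
- $\|U_j\|_{\rm op}\le3\sqrt n$ for all $j\le M$.

By the first of these and (17), $\Lambda\subset(0,C\sigma\sqrt{K/n}]$. Adding the first-order inequalities at $\lambda$ and $\lambda'$ gives
$$n^{-1}\|U(\check\beta_\lambda-\check\beta_{\lambda'})\|^2\le|\lambda-\lambda'|\sqrt s\,\|\check\beta_\lambda-\check\beta_{\lambda'}\|.$$
The first two items then imply $\|v_\lambda-v_{\lambda'}\|\le C\sqrt s|\lambda-\lambda'|/\sigma$.

So there is an $\mathcal F$-measurable set $\Lambda_0\subset\Lambda$ with at most $N=\lceil C\sqrt sK\rceil$ points, such that every $\lambda\in\Lambda$ has some $\lambda'\in\Lambda_0$ with $\|v_\lambda-v_{\lambda'}\|\le(nK)^{-1/2}$. By the third item, each $U_j^Tv$ moves by at most $\varepsilon=3K^{-1/2}$ between $\lambda$ and $\lambda'$.

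Put $\pi_j=\|\check\beta_{\lambda,j}\|/\|\check\beta_\lambda\|_{2,1}$. The zero-sum constraint and (15) give $\psi_\lambda=\sum_{j\in T}\pi_jU_j^Tv_\lambda$. Therefore
$$\tau_\lambda^2+\|\psi_\lambda-\psi_{\lambda'}\|^2=\sum_{j\in T}\pi_j\|U_j^Tv_\lambda-\psi_{\lambda'}\|^2\le(\tau_{\lambda'}+\varepsilon)^2.$$
Add the same inequality with $\lambda$ and $\lambda'$ exchanged. As the radii are $O(\sqrt K)$, we obtain $\|\psi_\lambda-\psi_{\lambda'}\|=O(1)$. The left-hand side of (16) thus changes by $O(1)$.

*Step 3: A null taxon outside the ball.* Condition on $\mathcal F$ and fix $\lambda\in\Lambda_0$. The vectors $g=\bar X^Tv_\lambda\sim N(0,I_r/s)$ and $z_l=X_l^Tv_\lambda\sim N(0,I_r)$ are independent, and
$$U_l^Tv_\lambda-\psi_\lambda=z_l-(g+\psi_\lambda).$$
Project onto a hyperplane orthogonal to $\psi_\lambda$. Except with probability $N^{-2}$, this gives
$$\|g+\psi_\lambda\|^2\ge\frac{r-1-2\sqrt{2r\log N}}s=\frac rs-o(\Gamma),$$
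where we used $\log N=o(K)$.

Given $g$, consider the events
$$\|z_l\|^2\ge r+\Delta(L-\sqrt L),\qquad\langle z_l,g+\psi_\lambda\rangle\le0.$$
By Lemma 1(ii) and symmetry, both hold with probability at least $ce^{\sqrt L}/(LM)$, independently over $l\notin T$. The chance that no $l$ satisfies both is at most $\exp(-ce^{\sqrt L}/L)$. This is $o(1/N)$, because $r\le M$ gives $N\le CM^2$.

By concavity, $\Delta(L-\sqrt L)\sim\Delta(L)$. Take a union bound over $\Lambda_0$ and apply Step 2, which costs $O(\sqrt K)=o(\Gamma)$ in the squared lower bound. W.h.p.,
$$\max_{l\notin T}\|U_l^Tv_\lambda-\psi_\lambda\|^2\ge r+r/s+\Delta(L)-o(\Gamma)\qquad\text{for all }\lambda\in\Lambda.\tag{18}$$
Together, (16)–(18) would force $A\ge\Delta(L)+2r/s-o(\Gamma)=(1-o(1))\Gamma$, contrary to the hypothesis.

For the unconstrained group lasso, drop the constraint from $H_T$ and replace $\bar X$ and $\psi_\lambda$ by zero. The same three steps, with $\Gamma=\Delta(L)$, give (17) and (18) without the terms $r/s$. □

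### 3.5 Proof of Theorem 5

*Proof.* We use the notation of Lemma 2. For independent uniform unit vectors $u,u'$ and $0<x\le2$, the probability $\mathbb P(\|u-u'\|\le x)$ lies between $cx^{r-1}$ and $Cx^{r-1}$.

(a) Here $A\ge n$. Lemma 3 applies with $\zeta=1/4$, $m_0^2\ge n/2$ and $t=2L$, so $\mathcal E$ holds w.h.p. All $\xi_i$ and $z_l$ have norm $O(\sqrt L)=o(\tau)$ w.h.p. Hence every distance involving a null taxon is at most $\tau/2+o(\tau)$.

Each remaining difference has the form $z+\tau(u+u')/2$. Here $z\sim N(0,I_r)$, $u=\pm\hat u_i$ and $u'=\pm\hat u_{i'}$ are independent. Since $\|u+u'\|/2\le1-\|u-u'\|^2/8$, a length of at least $\tau$ requires
$$\|u-u'\|^2\le8\|z\|/\tau.$$
This has probability at most $C\tau^{-(r-1)/2}=o(k^{-2})$. So $R<\tau$ w.h.p., and Lemma 2(i) applies.

(b) W.h.p. $\|D_*\|_{\rm op}^2\le3n$. By Lemma 2(ii), we may therefore assume $\tau^2\le3n/k$, so that $\tau=o(k^{4/(r-1)})$.

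The events $\{\|\hat u_i-\hat u_{i'}\|\le x\}$, $i<i'$, are pairwise independent. Chebyshev's inequality for their number shows that the two closest directions are at distance $O_P(k^{-2/(r-1)})$. For these two indices, put
$$w=(\hat u_i+\hat u_{i'})/2,\qquad z=(\xi_i-\xi_{i'})/\sqrt2.$$
Then $z$ is standard Gaussian and independent of the directions, and $\|w\|\to1$ in probability.

Both $z+\tau w$ and $z-\tau w$ occur among the differences defining $R$. Thus $R\le\tau$ implies
$$|\langle z,w\rangle|\le\frac\tau2(1-\|w\|^2)=\frac\tau8\|\hat u_i-\hat u_{i'}\|^2=o_P(1).$$
The probability of this event tends to zero. Lemma 2(ii) completes the proof. □

### 3.6 Computational cost

The expanded design $D$ need not be stored. With $\rho_j=Z_j^T(y-ZB\theta)/n$, the gradient of the loss in (3) with respect to $\theta_{(j,j')}$ is $\rho_{j'}-\rho_j$. The problem is unconstrained, and its proximal map is groupwise soft-thresholding. One proximal gradient step therefore costs $O(nMr+M^2r)$, compared with $O(nMr)$ for a gradient evaluation in (2).

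## References

Bates, S. and Tibshirani, R. (2019), "Log-ratio lasso: scalable, sparse estimation for log-ratio models," *Biometrics*, 75, 613–624.

Bunea, F., Lederer, J., and She, Y. (2014), "The group square-root lasso: theoretical properties and fast algorithms," *IEEE Transactions on Information Theory*, 60, 1313–1325.

Butucea, C., Mammen, E., Ndaoud, M., and Tsybakov, A. B. (2023), "Variable selection, monotone likelihood ratio and group sparsity," *The Annals of Statistics*, 51, 312–333.

Calle, M. L., Pujolassos, M., and Susin, A. (2023), "coda4microbiome: compositional data analysis for microbiome cross-sectional and longitudinal studies," *BMC Bioinformatics*, 24, 82.

Chandrasekaran, V., Recht, B., Parrilo, P. A., and Willsky, A. S. (2012), "The convex geometry of linear inverse problems," *Foundations of Computational Mathematics*, 12, 805–849.

Jung, H. (1901), "Ueber die kleinste Kugel, die eine räumliche Figur einschliesst," *Journal für die reine und angewandte Mathematik*, 123, 241–257.

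Kolar, M., Lafferty, J., and Wasserman, L. (2011), "Union support recovery in multi-task learning," *Journal of Machine Learning Research*, 12, 2415–2435.

Laurent, B. and Massart, P. (2000), "Adaptive estimation of a quadratic functional by model selection," *The Annals of Statistics*, 28, 1302–1338.

Lee, S. and Jung, S. (n.d.), "Supplementary material for Debiased group lasso for multiple compositional data."

Lin, W., Shi, P., Feng, R., and Li, H. (2014), "Variable selection in regression with compositional covariates," *Biometrika*, 101, 785–797.

Lounici, K., Pontil, M., van de Geer, S., and Tsybakov, A. B. (2011), "Oracle inequalities and optimal inference under group sparsity," *The Annals of Statistics*, 39, 2164–2204.

Mitra, R. and Zhang, C.-H. (2016), "The benefit of group sparsity in group inference with de-biased scaled group Lasso," *Electronic Journal of Statistics*, 10, 1829–1873.

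Shi, P., Zhang, A., and Li, H. (2016), "Regression analysis for microbiome compositional data," *The Annals of Applied Statistics*, 10, 1019–1040.

Sun, Z., Xu, W., Cong, X., Li, G., and Chen, K. (2020), "Log-contrast regression with functional compositional predictors: linking preterm infant's gut microbiome trajectories to neurobehavioral outcome," *The Annals of Applied Statistics*, 14, 1535–1556.

Vershynin, R. (2012), "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, 210–268.

Wainwright, M. J. (2009), "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Transactions on Information Theory*, 55, 2183–2202.
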